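# The Exponential Price of a Tabu List: Single-Flip Probabilistic Tabu Search on Monotone Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic Tabu Search inspects each neighbor with probability $p$ and forbids the last $l$ moves. We ask what these two devices cost together when the objective has no local traps. The setting is a strictly monotone function of $n$ boolean variables, single-flip moves, $0<p<1$, $l\le n-2$, and a list that is updated only when a move is made. For fixed $p$, either device alone reaches the optimum in at most $n+O(1)$ expected moves.

For the combination we find the stationary law of the distance to the optimum exactly. The optimum is visited with frequency $1/\tau$, where $\tau=2^{l+1}\prod_{i=1}^{n-l-1}(1+(1-p)^i)$. The expected time from the worst initial point equals $\tau$ up to a factor polynomial in $n/(1-p)$. For fixed $p$, $l\to\infty$ and $(n-l)/\ln l\to\infty$, we obtain the limit law: the first descent succeeds with an explicit probability less than 1, and otherwise the delay is asymptotically exponential with mean $\tau$.

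If also $l\le pn/2$, this law extends to the adaptive list of Kochetov and Goncharov. It then extends to their two-coordinate neighborhoods on a facility location instance with a single local optimum, started with one open site per client. On that instance their aspiration criterion does not remove the delay.

## 1. Introduction

Tabu Search, due to Glover [6], leaves local optima by forbidding the reversal of recent moves. Kochetov and Goncharov [9] combined a tabu list of length $l$ with a neighborhood sampled at rate $p$. They proved that this Probabilistic Tabu Search (PTS) algorithm generates an ergodic Markov chain. They did not identify its stationary distribution or rate of convergence, and they examined the joint influence of $p$ and $l$ by experiment. The convergence theorems of [5, 7] concern other forms of memory. Watson, Whitley and Howe [12] observed in job-shop scheduling that the running time of Tabu Search is roughly exponentially distributed and grows when the list is longer than necessary. For evolutionary algorithms without a tabu list, a sharp threshold for the sample size is known [11], and large mutation rates cause exponential time on specially constructed monotone functions [4, 10].

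Here we ask how the list and the sampling interact when neither is needed. For single-flip moves the answer is the same for *every* strictly monotone function. In equilibrium the recently flipped coordinates are independent fair coins, however close $p<1$ is to 1. For fixed $p$ and long lists with $n-l\gg\ln l$, the algorithm has in effect one chance to reach the optimum, and a miss costs about $2^l$ moves. We know of no earlier exact stationary law or limit law for PTS with a list of general length. Sections 5 and 6 transfer the limit law, for $l\le pn/2$, to the adaptive algorithm of [9] and to an instance of the problem studied there.

## 2. Probabilistic Tabu Search

We minimize a function $F$ on the cube $B^n$ with optimum $x_{opt}$. A coordinate of $x$ is *wrong* if it differs from that of $x_{opt}$. We call $F$ *monotone* if flipping a wrong coordinate always strictly decreases $F$. Linear functions with nonzero coefficients are examples. Until Section 6, $F$ is monotone and a move flips one coordinate. The move is *downhill* if that coordinate was wrong and *uphill* otherwise.

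**PTS algorithm**

1. Choose $x_0$ and start with an empty tabu list.
2. Repeat the following steps.
   - 2.1. Sample each coordinate outside the list independently with probability $p$.
   - 2.2. If the sample is empty, return to 2.1.
   - 2.3. Flip a sampled coordinate that gives the least value of $F$, breaking ties in any way.
   - 2.4. Append this coordinate to the list and keep the last $l$ entries.

This is the modified algorithm of [9], with the single-flip neighborhood. Time $t$ counts moves. Let $D_t$ be the Hamming distance from $x_t$ to $x_{opt}$, let $d=D_0\ge1$, and let $T=\min\{t: D_t=0\}$. We assume $0<p<1$ and $0\le l\le n-2$, and put

$$q=1-p,\qquad k=n-l,\qquad L=l+1,\qquad \tau=2^{L}\prod_{i=1}^{k-1}(1+q^i).$$

The symbol $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$.

Each device is harmless alone. With the full neighborhood ($p=1$) we have $T=d$ for every $l$. With $l=0$, the distance is a birth-and-death chain that rises from $j$ with probability at most $q^j$. The mean passage times $e_j$ from $j$ to $j-1$ satisfy $e_n=1$ and $e_j\le(1+q^je_{j+1})/(1-q^j)$. Hence $e_j\le 1+C_pq^j$ and $\mathbb ET\le d+C_p$.

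## 3. Markov Chains

Put $\sigma_t=1$ if move $t$ is uphill, and $\sigma_t=0$ if it is downhill or $t\le0$. Let $b_t$ count the wrong coordinates of $x_t$ that were not flipped in moves $t-l,\dots,t$. Any $L$ consecutive moves flip distinct coordinates, so

$$D_t=b_t+\sigma_{t-l}+\dots+\sigma_t,\qquad b_t=b_{t-1}+\sigma_{t-L}+\sigma_t-1. \tag{1}$$

Before move $t$ there are $\kappa=n-\min(t-1,l)\ge k$ unforbidden coordinates, and $a=b_{t-1}+\sigma_{t-L}$ of them are wrong. The move is uphill exactly when the nonempty sample misses all $a$ of them. Given the whole past, this has probability

$$h_\kappa(a)=\frac{q^a-q^\kappa}{1-q^\kappa}\in[\,q^a-q^k,\;q^a\,]. \tag{2}$$

Write $h=h_k$. From time $L$ on, $Z_t=(b_t;\sigma_{t-l},\dots,\sigma_t)$ is a homogeneous Markov chain on $\Omega=\{0,\dots,k-1\}\times\{0,1\}^L$. Its transition matrix $P$ does not depend on $F$. The optimum corresponds to the state $o=(0;0,\dots,0)$.

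Let $\rho$ be the law of a sum of independent Bernoulli variables with means $q^i/(1+q^i)$, $1\le i\le k-1$. The $q$-binomial theorem gives

$$\frac{\rho(b)}{\rho(b-1)}=\frac{q^b-q^k}{1-q^b}=\frac{h(b)}{1-h(b)},\qquad 1\le b\le k-1. \tag{3}$$

This ratio decreases in $b$, so $\rho$ is unimodal. Let $b^*$ be a mode. For $z=(b;w)\in\Omega$ define $\pi(z)=2^{-L}\rho(b)$ and $\chi(z)=(-1)^{b+w_1+\dots+w_L}$. Every state with $b=0$ has $\pi(z)=1/\tau$.

**Theorem 1.** *The distribution $\pi$ is stationary for $P$. There is $R\ge1$ with $R\le 32n^5/q$ and $R\le C_pL^3$ such that, for all $z,z'\in\Omega$ and $t\ge0$,*

$$\left|\frac{P^t(z,z')}{\pi(z')}-1-(-1)^t\chi(z)\chi(z')\right|\le\frac{2e^{-t/R}}{\sqrt{\pi(z)\pi(z')}}. \tag{4}$$

**Proof.** We work in $L^2(\pi)$. Let $Q_i^{\pm}$ be the conditional expectation given $b\pm w_i$ and all bits other than $w_i$. It is an orthogonal projection. Put

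$$(Uf)(b;w)=f(b;w_2,\dots,w_L,1-w_1).$$

By (3), the conditional $\pi$-probability of $w_1=0$ given $b+w_1=a$ is $h(a)$. This includes $a=0$ and $a=k$. Comparing with (1) and (2), we get $P=Q_1^+U$. Both factors preserve $\pi$, so $\pi$ is stationary.

The operator $U$ is unitary and $U^{2L}$ is the identity. The operators $U^jQ_1^+U^{-j}$, $0\le j<2L$, are $Q_1^+,\dots,Q_L^+,Q_1^-,\dots,Q_L^-$. Therefore

$$P^{2L}=Q_1^+\cdots Q_L^+\,Q_1^-\cdots Q_L^-.$$

All these projections fix $1$ and $\chi$, while $U1=1$ and $U\chi=-\chi$. Thus $P$ preserves the orthogonal complement of $\{1,\chi\}$. Take $f$ in this complement and put

$$\mathcal E(f)=\sum_{i=1}^L\left(\|f-Q_i^+f\|^2+\|f-Q_i^-f\|^2\right).$$

We first bound $\mathcal E(f)$ from below. The two-point classes averaged by $Q_i^+$ or $Q_i^-$ are exactly the pairs $(b;w)$, $(b-1;w')$, where $w'$ is $w$ with bit $i$ flipped. Expand $f(b;w)=\sum_I g_I(b)(-1)^{\sum_{i\in I}w_i}$ over $I\subseteq\{1,\dots,L\}$. Parseval's identity gives $\|f\|^2=\sum_I\sum_b\rho(b)g_I(b)^2$ and

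$$\mathcal E(f)=\sum_I\sum_{b=1}^{k-1}\mu_b\Big[(L-|I|)\big(g_I(b)-g_I(b-1)\big)^2+|I|\big(g_I(b)+g_I(b-1)\big)^2\Big],$$

where

$$\mu_b=\frac{\rho(b)\rho(b-1)}{\rho(b)+\rho(b-1)}=\rho(b)(1-h(b))\ge\rho(b)\max(p,1/k).$$

If $0<|I|<L$, the bracket is at least $g_I(b)^2+g_I(b-1)^2$. Since $\rho(1)\ge q\rho(0)$, such a set $I$ contributes at least $q\max(p,1/k)\sum_b\rho(b)g_I(b)^2$.

For $I=\emptyset$ put $v(b)=g_I(b)$, and for $|I|=L$ put $v(b)=(-1)^bg_I(b)$. In both cases $v$ has $\rho$-mean zero, and the bracket is at least $\Delta_b^2$, where $\Delta_b=v(b)-v(b-1)$. If the step from $j-1$ to $j$ lies between $b$ and $b^*$, unimodality gives $\rho(b)\le2\mu_j$. By Cauchy–Schwarz,

$$\sum_b\rho(b)v(b)^2\le\sum_b\rho(b)(v(b)-v(b^*))^2\le2k^2\sum_j\mu_j\Delta_j^2 .$$

The factor $2k^2$ may also be replaced by $C_p$. Indeed, $(v(b)-v(0))^2\le\sum_{j\le b}2^{b-j+1}\Delta_j^2$. The ratio (3) is at most $q^b/p$, so

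$$\sum_{b\ge j}2^{b-j+1}\rho(b)\le2\rho(j)\sum_{i\ge0}(2/p)^iq^{i(i+1)/2}\le C_p\mu_j .$$

Altogether, $\mathcal E(f)\ge\gamma\|f\|^2$ for some $\gamma\le1$, independent of $f$, with $\gamma\ge q/(2k^2)$ and $\gamma\ge1/C_p$.

Next we use a standard argument for products of projections (see [2]). Let $f_0=f,f_1,\dots,f_{2L}=P^{2L}f$ be obtained by applying the projections one after another. By Pythagoras' theorem,

$$\delta:=\|f\|^2-\|f_{2L}\|^2=\sum_j\|f_j-f_{j-1}\|^2 .$$

The squared distance from $f$ to the range of the $j$-th projection is at most $\|f-f_j\|^2\le2L\delta$. Hence $\mathcal E(f)\le4L^2\delta$, and so $\|P^{2L}f\|^2\le(1-\gamma/(4L^2))\|f\|^2$. It follows that $\|P^tf\|\le2e^{-t/R}\|f\|$ with $R=16L^3/\gamma$.

Finally take $f=\mathbf 1_{z'}/\pi(z')-1-\chi(z')\chi$. It lies in the complement and has norm at most $\pi(z')^{-1/2}$. The inequality $|P^tf(z)|\le\|P^tf\|\,\pi(z)^{-1/2}$ gives (4). ∎

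**Corollary 2.** *With probability 1, the fraction of time that PTS spends at distance $j$ from the optimum tends to the coefficient of $y^j$ in*

$$\left(\frac{1+y}{2}\right)^{l+1}\ \prod_{i=1}^{n-l-1}\frac{1+q^iy}{1+q^i}.$$

*The mean return time of the chain $P$ to $o$ is exactly $\tau$.*

**Proof.** By (4) the chain is irreducible. Apply the ergodic theorem, formula (1), and Kac's formula, by which the mean return time to $o$ is $1/\pi(o)$ [1]. ∎

One may read $b_t$ as a queue that is fed, after a delay, by the complement of its own output. The product form of $\pi$ is then in the spirit of the discrete-time Burke theorem [8].

## 4. Time to Reach the Optimum

A long return time does not by itself make the first visit late, since the algorithm starts far from equilibrium. We connect the two by the usual generating function method for first visits (see [1, 3]). For the chain $P$ started at $z$, put

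$$H=\min\{t\ge0:Z_t=o\},\qquad V_z(m)=\sum_{t<m}P^t(z,o),\qquad G_z(s)=\sum_{t\ge0}s^tP^t(z,o).$$

Let $m_b=\lceil R\ln(4R\tau q^{-b^2})\rceil$. By Theorem 1, $m_b\le C_pL^3(L+b^2)$ and $m_{k-1}\le(n/q)^C$.

**Lemma 3.** *Let $z=(b;w)\in\Omega$, $m\ge m_b$ and $0<s<1$. Then*

$$\Big|G_z(s)-\sum_{t<m}s^tP^t(z,o)-\frac{s^m}{\tau(1-s)}\Big|\le\frac2\tau, \tag{5}$$

$$\tau\,{\Pr}_z\{H\ge m_b\}-4\ \le\ \mathbb E_zH\ \le\ \tau V_o(m_0)+2m_b+5. \tag{6}$$

**Proof.** The definition of $\rho$ gives $\pi(z)\ge q^{b(b+1)/2}/\tau\ge q^{b^2}/\tau$. Hence for $z'=o$ the right sides of (4) sum to at most 1 over $t\ge m_b$. Also $|\sum_{t\ge m}(-s)^t|\le1$. This proves (5).

The strong Markov property gives $\mathbb E_zs^H=G_z(s)/G_o(s)$. Letting $s\to1$, we get $\mathbb E_zH=\tau\lim(G_o(s)-G_z(s))$. By (5), this differs from $\tau(V_o(m_b)-V_z(m_b))$ by at most 4. The lower bound in (6) follows from $V_z(m)\le\Pr_z\{H<m\}V_o(m)$ and $V_o(m)\ge1$. The upper bound follows from $V_o(m_b)\le V_o(m_0)+(2m_b+1)/\tau$, a consequence of (4). ∎

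The first estimate holds for all values of the parameters.

**Theorem 4.** *For every monotone $F$, every $0<p<1$ and every $0\le l\le n-2$,*

$$(q/n)^C\,\tau\ \le\ \max_{x_0}\mathbb ET\ \le\ (n/q)^C\,\tau .$$

**Proof.** Put $m=m_{k-1}$. Applying (6) at time $L$ gives $\mathbb ET\le L+\tau m+2m+5$, which proves the upper bound.

For the lower bound take $d=n$. The first $L$ moves are downhill and $Z_L=(k-1;0,\dots,0)$.

Suppose first that $\rho(b^*)\ge2m\rho(0)$. The value $b_t$ changes by at most 1 per move, so the chain visits a state $z$ with $b=b^*$ before it visits $o$. Stationarity gives $P^t(z,o)\le\pi(o)/\pi(z)\le1/(2m)$ for every $t$. By (6), $\mathbb ET\ge\tau/2-4$. Together with $T\ge1$, this suffices.

Otherwise $\rho(0)\ge1/(2mk)$. From $o$ the chain makes $L$ forced uphill moves and arrives at $(0;1,\dots,1)$. By Corollary 2, the mean of $H$ from this state is $\tau-L\ge\tau/2$. The state $z^*=(1;0,1,\dots,1)$ has the same row of $P$, so $\mathbb E_{z^*}H\ge\tau/2$ as well.

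We can reach $z^*$ without visiting $o$. First descend to $(1;0,\dots,0)$, which is $z^*$ if $l=0$. If $l\ge1$, continue with one uphill move, one downhill move and $l$ uphill moves. Of these last $l$ moves, only the final one is not forced. The path has probability at least $h(1)^2A$, where

$$A=\prod_{j=1}^{k-1}\frac{1-q^j}{1-q^k}.$$

By concavity the $j$-th factor is at least $j/k$. In particular, $h(1)\ge q(k-1)/k\ge q/2$.

To bound $A$, put $\nu=q+\dots+q^{k-1}$, so that $\rho(0)\le e^{-\nu/2}$. If $q^{k-1}\ge1/2$, then $A\ge k!/k^k\ge e^{1-k}\ge e^{-2\nu}$. If $q^{k-1}<1/2$, then $\nu\ge q/(2p)$ and

$$-\ln A\le\sum_{r\ge1}\frac{q^r}{r(1-q^r)}\le\frac qp\sum_{r\ge1}\frac1{r^2}\le4\nu .$$

In both cases $A\ge\rho(0)^8\ge(2mk)^{-8}$. Thus $\mathbb ET\ge q^2(2mk)^{-8}\tau/8$. ∎

**Corollary 5.** *Let $p$ and $l\le n-2$ depend on $n$, with $1-p\ge n^{-O(1)}$. On a monotone function, the expected number of moves from the worst initial point is polynomial in $n$ if and only if $l+1/p=O(\ln n)$.*

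**Proof.** Up to absolute factors, $\ln\tau$ equals $l+(1-q^k)/p$, and hence equals $\min(n,\,l+1/p)$. ∎

For the rest of this section we assume that

$$p\text{ is fixed},\qquad l\to\infty,\qquad (n-l)/\ln l\to\infty. \tag{7}$$

Then $nq^k\to0$, and $q^k$ is smaller than any negative power of $l$. Let $z_j=(j;0,\dots,0,1)$. This is the state just after a descent is interrupted at distance $j$. The next lemma shows that the algorithm gets no early second chance.

**Lemma 6.** *Assume (7) and fix $j\ge0$ and $M>1$. For the chain $P$ started at $z_j$, the probability that $D_t\le1$ for some $l\le t\le l^M$ tends to zero.*

**Proof.** Put $\Lambda=\log_{1/q}l$ and $u=\lfloor\sqrt l\rfloor$. We follow three rounds of moves. An event is called *likely* if its probability tends to 1.

*Round 1: $1\le t\le l$.* Here $\sigma_{t-L}=0$. While $b>0$, each move is downhill and lowers $b$ with probability at least $p$. Once $b=0$, all moves are uphill. So it is likely that $b_u=0$. In that case $b_l=0$, we have $\sigma_t=1$ for $u<t\le l$, and exactly $j$ of $\sigma_0,\dots,\sigma_l$ are zero.

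*Round 2: $L\le t\le L+l$.* At any move, an increase of $b$ to the value $i$ has conditional probability at most $q^i$. Hence $b$ exceeds $0.6\Lambda$ by time $L+2u$ with probability at most $(2u+1)l^{-0.6}$. It exceeds $2\Lambda$ during the round with probability at most $Ll^{-2}$.

For $t>L+u$ we have $\sigma_{t-L}=1$, so $b_t=b_{t-1}+\sigma_t$. Let $\xi\in\{0.4,0.8\}$. While $b_{t-1}\le\xi\Lambda$, formula (2) shows that an uphill move has probability at least $ql^{-\xi}/2$ for large $l$. Compare with a binomial variable, using $u$ trials for $\xi=0.4$ and $l-u$ trials for $\xi=0.8$. The means have orders $l^{0.1}$ and $l^{0.2}$, far above $\Lambda$. Thus it is likely that

$$0.4\Lambda\le b_{L+2u}\le0.6\Lambda,\qquad 0.8\Lambda\le b_{L+l}\le2\Lambda .$$

The window $W=\{L+2u+1,\dots,L+l\}$ then contains at least $0.2\Lambda$ uphill moves, and $b_{t-1}\ge0.4\Lambda$ for all $t\in W$. By (1), the whole round contains $b_{L+l}+j\le2\Lambda+j$ uphill moves.

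*Round 3: $t\ge2L$.* Let $S$ be the first such time with $b_S=0$. Up to time $S$, each move of this round is downhill with probability at least $p$. By (1) and the bounds of Round 2, at most $4\Lambda+j$ of its first $u$ moves can be downhill. So it is likely that $S<2L+u$.

Let $\mathcal G$ be the intersection of these likely events. It is determined by the trajectory up to $S$. For large $l$, on $\mathcal G$ we have $D_t\ge2$ throughout $l\le t\le S$:

- for $l\le t\le L+2u$, the state contains $\sigma_{l-1}=\sigma_l=1$;
- for $t\in W$, we have $b_t\ge0.4\Lambda$;
- for $L+l\le t\le S$, the state contains all $\sigma_i$ with $i\in W$.

It remains to treat the times after $S$. On $\mathcal G$, the values of $S$ and $Z_S$ prescribe all $\sigma_i$ with $i\in W$. At least $0.2\Lambda$ of these moves are uphill, and each of them has conditional probability at most $q^{0.4\Lambda}=l^{-0.4}$. Summing over the $u$ possible values of $S$ gives

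$$\Pr\{\mathcal G,\ Z_S=z\}\le\varepsilon:=u\,l^{-0.08\Lambda}.$$

Only states with $b=0$ occur here, and they have $\pi(z)=1/\tau$. So the measure on the left is bounded by $\varepsilon\tau\pi$. Since $\pi$ is stationary, this bound persists at all later times:

$$\Pr\{\mathcal G,\ D_{S+t}\le1\}\le\varepsilon\tau\,\pi\{D\le1\}=\varepsilon\,\big(1+L+\rho(1)/\rho(0)\big)\le C_p\varepsilon l .$$

The sum over $t\le l^M$ tends to zero because $\Lambda\to\infty$. ∎

We can now state the main result.

**Theorem 7.** *Assume (7) and put $\alpha_d=\prod_{j=1}^d(1-q^j)$. Uniformly over monotone functions and initial points,*

1. $\Pr\{T=d\}=\alpha_d+o(1)$;
2. $\Pr\{T>d+y\tau\}=(1-\alpha_d)e^{-y}+o(1)$ *for each fixed $y>0$;*
3. $\mathbb ET=d+(1-\alpha_d+o(1))\,\tau$.

**Proof.** First consider the chain $P$ started at $z_j$ with $j$ fixed, and put $m=m_j=O(l^4)$. For $t\le l$ we have $D_t\ge\sigma_0=1$. By Lemma 6, both $\Pr_{z_j}\{H<m\}$ and $\Pr_{z_0}\{H<m\}$ tend to zero. From $o$ the chain moves to $z_0$, so

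$$V_o(m)\le1+{\Pr}_{z_0}\{H<m\}\,V_o(m).$$

Therefore $V_o(m)\to1$ and $V_{z_j}(m)\to0$. Now (6) gives $\mathbb E_{z_j}H=(1+o(1))\tau$. For $s=e^{-\lambda/\tau}$ with fixed $\lambda>0$, formula (5) gives

$$\mathbb E_{z_j}e^{-\lambda H/\tau}=\frac{G_{z_j}(s)}{G_o(s)}\to\frac{1/\lambda}{1+1/\lambda}=\frac1{1+\lambda}.$$

Thus $H/\tau$ converges in distribution to the exponential law with mean 1.

Return to the algorithm. Let $J$ be the distance from which the first uphill move is made, with $J=0$ if the optimum is reached first. Then $T=d$ exactly when $J=0$. Before the first uphill move, no wrong coordinate is forbidden. By (2),

$$\Pr\{J=0\}=\alpha_d+O(nq^k),\qquad \Pr\{J=j\}\le q^j .$$

This proves statement 1.

If $J=j\ge1$, the state at time $t^*=d-j+1$ is $z_j$. During the next $l$ moves the optimum is not visited and $b_t\le j$. At time $t^*+l\ge L$ the state lies in $\Omega$, and from then on the process follows $P$. For large $l$, the upper bound in (6) shows that the remaining mean time from any such state is at most $2\tau+2m_j+5$. Hence, for all $j\ge1$,

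$$\mathbb E[\,T-t^*\mid J=j\,]\le C_p\,j^2\tau. \tag{8}$$

For fixed $j$, formula (2) lets us couple those $l$ moves with the chain $P$ started at $z_j$. The coupling fails with probability at most $lq^k=o(1)$. After a failure, both remaining mean times are still $O(\tau)$. So, given $J=j$, the variable $(T-t^*)/\tau$ has the exponential limit law and its mean tends to 1.

Finally, $T-d=(T-t^*)+1-j$. We sum over $j$, using $\Pr\{J=j\}\le q^j$ and (8) to control the tail, and obtain statements 2 and 3. ∎

For $p=1/2$ and large $d$, the constants are $\alpha_d\approx0.289$ and $\tau\approx4.77\cdot2^l$. About 29% of the runs go straight to the optimum. For the remaining runs, the mean delay asymptotically doubles with each additional entry of the list.

## 5. Variants of the Algorithm

The main algorithm of [9] has an *adaptive* list. When the sample is empty, it stays in place and appends an artificial entry, so the oldest entry still expires. For this version $T$ counts all iterations.

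The same paper tests an *aspiration criterion*. If the best point of the whole neighborhood is forbidden and improves on the best value found so far, the algorithm moves there.

**Theorem 8.** *Let $p$ be fixed, $l\to\infty$ and $l\le pn/2$.*

1. *For every monotone $F$, statements 1 and 2 of Theorem 7 hold for the adaptive algorithm, and $\mathbb ET\ge d+(1-\alpha_d-o(1))\tau$.*
2. *Let $F$ be a strictly increasing function of the distance to $x_{opt}$. With the aspiration criterion added to either algorithm,*
$$\Pr\{T>2^l/l^2\}\ge q^2\alpha_d/p-o(1).$$

**Proof.** Here $k\ge n/2$, so (7) holds and $q^k\le e^{-pn/2}$. Since $2^l\le2^{pn/2}$, we have

$$q^k(n+2^l)\to0. \tag{9}$$

The two algorithms coincide until the first empty sample, and each sample is empty with probability at most $q^k$. So they separate before reaching the optimum with probability at most $q^k\mathbb ET$, where $T$ refers to the algorithm of Section 2. This tends to zero by Theorem 7 and (9). The limit law therefore transfers, and Fatou's lemma gives the bound on the mean.

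For statement 2, first run the algorithm of Section 2 without aspiration. With probability $q^2\alpha_d/p+o(1)$ it descends straight to distance 1 and then makes two uphill moves. Count time from the first of these, when the state is $z_1$, and couple with $P$ as in Theorem 7.

On this event $D_t\ge2$ for $0\le t\le l$. By Lemma 6, the probability that $D_t\le1$ somewhere in $l\le t\le l^5$ is $o(1)$. For $t\ge l^5$ and large $l$, formula (4) gives

$${\Pr}_{z_1}\{D_t\le1\}\le3\pi\{D\le1\}\le C_p\,l\,2^{-l}.$$

The sum over $t\le2^l/l^2$ is $o(1)$. So, with the stated probability, the distance stays at least 2 throughout this period.

On such a run the aspiration criterion never applies. Up to the first uphill move, no improving move is forbidden. Afterwards only $x_{opt}$ would improve the record, and it is not a neighbor. By (9), the same holds for the adaptive algorithm. ∎

Restarts do remove the delay. By (2), a run that begins with an empty list descends straight to the optimum with probability at least $\alpha_\infty=\prod_{j\ge1}(1-q^j)>0$. Clearing the list after every $n$ moves therefore gives $\mathbb ET\le n/\alpha_\infty$ for every $l\le n-2$.

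## 6. Facility Location Problem

The algorithm of [9] was designed for the Multi Stage Uncapacitated Facility Location Problem, and its moves change one or two coordinates. Two neighborhoods are used there. The first allows all such moves. The second allows single flips and swaps of a 0 with a 1. The list stores the pairs of coordinates changed. The delay occurs with both neighborhoods, even for one stage.

Take $n\ge3$ clients and $2n$ sites, each with opening cost $f\ge3$. Client $j$ is served at cost $c_{ij}=0$ from site $i=2j-1$, at cost 1 from site $2j$, and at cost $2f$ from any other site. For nonzero $x\in B^{2n}$,

$$F(x)=f\sum_ix_i+\sum_j\min_{i:\,x_i=1}c_{ij}=\sum_{j=1}^ng(x_{2j-1},x_{2j}),$$

where $g(1,0)=f$, $g(0,1)=f+1$ and $g(0,0)=g(1,1)=2f$. Put $F(0)=+\infty$.

Any pair other than $(1,0)$ can be improved by one flip or one swap, so the global optimum is the only local optimum. Call a point *regular* if exactly one site of each pair is open.

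**Theorem 9.** *Let $p$ be fixed, $l\to\infty$ and $l\le pn/2$. Run the adaptive algorithm on this instance with either neighborhood. Start at a regular point where $d\ge1$ clients are served at cost 1. Then statements 1 and 2 of Theorem 7 hold. With the aspiration criterion, $\Pr\{T>2^l/l^2\}\ge q^2\alpha_d/p-o(1)$.*

**Proof.** The regular points form a copy of $B^n$. A flip in this copy is an *exchange* of the two sites of one client. On the copy, $F$ equals $fn$ plus the distance to the optimum.

An exchange changes $F$ by $\pm1$. Every other move from a regular point turns one or two pairs into $(0,0)$ or $(1,1)$, and so raises $F$ by at least $f-1\ge2$. Such a move never meets the aspiration criterion. It is selected only if the sample contains no unforbidden exchange, which has probability at most $q^{n-l}$ at each iteration.

Until this event first occurs, the run coincides with the single-flip algorithm on the copy. The event plays the role of the empty sample in the proof of Theorem 8, and that proof applies unchanged. ∎

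## 7. Further Research Directions

For two-coordinate moves we have treated one family of instances. On a general monotone function, a forbidden pair can be bypassed through other pairs. We do not know the list length at which the expected time stops being polynomial, even for linear functions.

For the adaptive algorithm we assumed $l\le pn/2$, so that artificial entries are rare. When $l$ is close to $n$ or larger, the list contains three kinds of entries and Theorem 1 no longer applies. It would also be useful to know whether the factor $2^l$ survives when tabu tenures are random, or when the threshold $p$ varies during the search, as proposed in [9].
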